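# The Price of Forest Representations in Directed and Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Vandaele, Saeys, and De Bie infer the backbone of a graph by fixing a spanning forest and then finding its most expensive subforest with at most $k$ leaves. They suggest extending this method to directed graphs. We ask how much of the optimum must be lost when one forest has to serve every $k$, for nonnegative additive costs fixed in advance. For directed graphs on at most $n$ vertices, with branchings in the role of forests, the worst-case loss is $\Theta(n^{1/4})$. For unit vertex costs it is $\Theta(n^{1/5})$. The lower bounds hold in planar digraphs of maximum degree four, and apply to every acyclic subgraph. In contrast, every undirected graph has a spanning forest with loss $O(\log^{16} n)$, and some planar graphs force a loss of $3-o(1)$. The upper bounds are existence results and do not give polynomial-time algorithms.

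**Keywords:** backbones, forest representations, branchings, path partitions, lower bounds

## 1. Introduction

*Motivation.* The Constrained Leaves Optimal subForest problem (CLOF) of Vandaele et al. (2020) asks for a subforest of maximum cost with at most $k$ leaves. It is NP-hard in general. On a tree, one greedy run solves it for all $k$ (their Theorem 17 and Remark 18). Their method therefore replaces the graph by a spanning forest, and chooses $k$ afterwards from the resulting curve of costs. Among their directions for further work is a version for directed graphs, with arborescences as backbones.

In this design, a single forest has to serve every number of leaves. We study what this requirement costs when the forest is chosen as well as possible. The answer limits every improvement of the method that keeps the design, whatever its running time.

*Example.* Take a path on $m^2$ vertices with edges of cost 1, and join a new vertex to all of them by spokes of cost $m$. The best path costs about $m^2$, and the best tree about $m^3$. A spanning tree that keeps a fraction $x$ of the path edges keeps about a fraction $1-x$ of the spokes. It therefore loses a factor $2-o(1)$ for some number of leaves. We will see that such conflicts cost a polynomial factor in directed graphs, but at most a polylogarithmic factor in undirected ones.

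### 1.1 Contributions

- We construct planar digraphs in which every acyclic subgraph loses a factor $\Omega(n^{1/4})$, or $\Omega(n^{1/5})$ with unit costs (Section 2.2). This covers arborescences, anti-arborescences, and the forward arcs of any vertex ordering.
- We prove that both exponents are optimal, the second for unit vertex costs (Section 2.3).
- We prove that for undirected graphs the worst-case loss lies between $3-o(1)$ and $O(\log^{16}n)$ (Section 2.4). We do not close this gap.

### 1.2 Related Work

To our knowledge, no bounds on this loss were previously known for general graphs or digraphs.

#### 1.2.1 Nested Solutions in Trees and Partial Orders

Greedy optimality on trees also appears in the study of phylogenetic diversity (Steel, 2005). The closest directed result concerns chains in a partial order. There, the first $k$ greedily chosen chains cover a fraction $1-1/e$ of the optimum for every $k$, and this constant is tight for greedy (Cáceres et al., 2025). Thus transitive acyclic digraphs with unit vertex costs have constant loss. We determine the order of the loss for arbitrary digraphs.

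#### 1.2.2 Robust and Incremental Optimization

Hassin and Rubinstein (2002) find one matching whose $k$ heaviest edges are within a factor $\sqrt2$ of optimal for all $k$. Hassin and Segev (2006) study small subgraphs that contain good trees or paths for every number of edges. Bernstein et al. (2017) obtain a constant ratio for a broad class of problems by accumulating optimal solutions of geometrically increasing sizes. We also combine optima from several scales. In our setting their union may contain cycles, and the difficulty lies in removing these.

#### 1.2.3 Long Cycles

Our undirected upper bound borrows two ideas. The first is to turn a path into a cycle using three disjoint paths between its ends. It goes back to Bondy and Locke (1981); see also Ma et al. (2026, Section 4). The second is to merge disjoint cycles repeatedly at a small loss, as Ma and Zhao (2026) do in vertex-transitive graphs. We prove the weighted versions that we need.

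## 2. Methods

Section 2.1 defines the loss. Section 2.2 gives the main construction, and Section 2.3 the matching upper bounds. Section 2.4 treats undirected graphs.

### 2.1 The Loss of a Representation

Let $G=(V,E)$ be a simple graph or digraph on $n$ vertices. Opposite arcs are allowed. Fix a cost function $f:V\cup E\to\mathbb R_{\ge0}$ that is not identically zero. The cost of a subgraph is the sum of the costs of its vertices and edges. *Unit vertex costs* are 1 on $V$ and 0 on $E$. Paths may consist of one vertex, and *disjoint* means vertex-disjoint.

In an undirected graph, a *backbone* is a subforest, and its *leaves* are its vertices of degree at most one. In a digraph, a backbone is a *branching*: an acyclic subgraph with all in-degrees at most one. Its leaves are its vertices of out-degree zero.

**Definition 1** *For a subgraph $H$ of $G$, let $\mathrm{opt}_k(H)$ be the maximum cost of a backbone in $H$ with at most $k$ leaves, and let $W_k=\mathrm{opt}_k(G)$. The* loss *of $H$ is*
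$$\max_k \frac{W_k}{\mathrm{opt}_k(H)},$$
*where $k\ge1$ for digraphs and $k\ge2$ for undirected graphs.*

**Lemma 2** *A branching with at most $k$ leaves consists of at most $k$ disjoint directed paths and fewer than $k$ further arcs. For every digraph $H$ and all $j\le k$,*
$$\mathrm{opt}_j(H)\le \mathrm{opt}_k(H)\le (k/j)\,\mathrm{opt}_j(H).$$

**Proof** Keeping one outgoing arc at each non-leaf gives the paths. Every other arc enters the first vertex of a path, and we charge its cost to that path. The $j$ most expensive paths, with these arcs and their tails, form a branching with at most $j$ leaves. ■

### 2.2 The Weave: a Planar Digraph without Good Acyclic Subgraphs

The construction lets one long path wind many times around a cylinder. Many shorter paths travel in the opposite direction, weaving from side to side across it.

**Definition 3** *Let $t\ge2$ be even, $K=t^2$, and $\sigma\in\{1,t^2\}$. The* weave *$G_{t,\sigma}$ has* grid vertices *$(s,x,y)$, for $0\le s\le t$, $1\le x\le t$, and $1\le y\le K$. Those with first coordinate $s$ form* block *$s$. Each block has all arcs that increase $x$ by one or increase $y$ by one. The blocks are joined by*

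- rises *$(s-1,x,K)\to(s,t+1-x,1)$, for $1\le s\le t$;*
- links *$(s,t,y)\to(s-1,1,K+1-y)$, for $1\le s\le t$;*
- returns *$(t,x,K)\to(0,x+1,1)$, for $1\le x<t$.*

*Each link is subdivided by $\sigma$ vertices of cost $t^2/\sigma$. Grid vertices cost 1 and arcs cost 0. The rises and links between blocks $s-1$ and $s$ form* interface *$s$.*

To draw the weave, stack the blocks and mirror the odd ones. The rises become vertical. The links of an interface are nested on one side, and consecutive interfaces use opposite sides. Closing the stack into a cylinder accommodates the returns. Hence the weave is planar, and all in-degrees and out-degrees are at most two.

The next lemma prevents a path from collecting cost by moving back and forth across an interface.

**Lemma 4** *If both ends of a directed path are grid vertices outside blocks $s-1$ and $s$, then the path does not use both a rise and a link of interface $s$.*

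**Proof** See Appendix A. ■

An expensive path must therefore go around the whole cylinder. In doing so, it forms a directed cycle with every long stretch of the shorter paths.

**Theorem 5** *Every acyclic subgraph of $G_{t,\sigma}$ has loss at least $t/30$. The digraph $G_{t,1}$ has at most $2t^4$ vertices. The digraph $G_{t,t^2}$ has at most $2t^5$ vertices and unit vertex costs. The bound also holds if each vertex cost is moved to the arcs entering that vertex.*

**Proof** See Appendix A. ■

### 2.3 Matching Upper Bounds in Directed Graphs

**Theorem 6** *Every digraph with nonnegative costs has a spanning branching of loss at most $16\max(16,\lceil n^{1/4}\rceil)$.*

**Proof** See Appendix A. ■

**Theorem 7** *Every digraph has a partition into directed paths with the following property. For every $k$, its $k$ longest paths cover at least a fraction $1/(5\lceil n^{1/5}\rceil)$ of the maximum number of vertices covered by $k$ disjoint directed paths.*

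**Proof** See Appendix A. ■

**Corollary 8** *Over digraphs with at most $n$ vertices, the worst-case loss of the best spanning branching is $\Theta(n^{1/4})$ for nonnegative costs, and $\Theta(n^{1/5})$ for unit vertex costs. The same holds for the best acyclic subgraph.*

**Proof** Combine Theorems 5–7 with Lemma 2. ■

### 2.4 Forest Representations of Undirected Graphs

In the weave, the short paths are crossed many times, yet they cannot be joined into one expensive path. The following lemma shows that this depends on the directions of the arcs. Put
$$L=\lceil\log_2 n\rceil,\qquad b=2^{17}L^4.$$

**Lemma 9** *Let $H$ be a simple undirected graph on at most $n$ vertices, $n\ge2$. Suppose $H$ is the union of a family $Q$ of at most $k$ disjoint paths and a family of $b$ disjoint paths, called* strands*. Suppose $Q$ contains $p\ge2112\,bk$ disjoint subpaths, called* parts*, each meeting every strand. Let $w$ be a nonnegative weight on vertices and edges that vanishes outside the parts and gives each part a weight in $[\omega,3\omega]$, where $\omega>0$. Then $H$ has a cycle of weight at least $p\omega/256$.*

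**Proof** See Appendix A. ■

Suppose now that a solution with many leaves is much more expensive than every solution with few leaves. By Lemma 9, most of its parts meet only a few pieces of the smaller solution. A random piece of the smaller solution therefore does little damage.

**Theorem 10** *Every undirected graph on $n\ge2$ vertices with nonnegative costs has a spanning forest of loss $O(\log^{16}n)$.*

**Proof** See Appendix A. ■

**Proposition 11** *There are planar undirected graphs with edge costs in which every spanning forest has loss at least $3-o(1)$ as $n\to\infty$.*

**Proof** See Appendix A. ■

## 3. Discussion and Conclusion

Choosing the forest before the number of leaves has very different consequences in the two settings. In undirected graphs, a suitable forest preserves the whole CLOF curve up to a polylogarithmic factor. In directed graphs, a polynomial loss can be forced as soon as directed cycles are removed.

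Our results concern costs fixed on the input graph. Vandaele et al. (2020) mainly use betweenness computed inside the forest, and they caution that the optimum in the original graph need not be topologically meaningful. We make no claim about that cost or about the quality of their particular forests. Also, the branchings in Theorems 6 and 7 may have several roots.

## 4. Further Work

*Undirected graphs.* We did not optimize the exponent in Theorem 10. It remains open whether the loss is bounded by a constant.

*Several representations.* Theorem 5 uses only two values of $k$. How much can be gained by keeping two branchings, or any fixed number of them?

*Computation.* A branching of loss $\rho$ yields a $\rho$-approximation of the longest directed path, and achieving $\rho=n^{1-\varepsilon}$ is NP-hard (Björklund et al., 2004). Efficient versions of Theorems 6 and 7 should therefore be sought in restricted classes of digraphs.

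## Appendix A. Theorems and Proofs

A *segment* of a path in the weave is a maximal subpath inside one block. We use the following planar fact, in the coordinates $(x,y)$ of a block.

(∗) *Let $\alpha$ and $\beta$ be directed paths in a block. Suppose $\beta$ starts weakly left of and weakly above the start of $\alpha$, and ends weakly right of and weakly below the end of $\alpha$. Then they share a vertex.*

Indeed, the rectangle formed by the columns of $\alpha$ and the rows of $\beta$ is crossed vertically by $\alpha$ and horizontally by $\beta$.

**Proof of Lemma 4** Suppose the path uses both. Let $x$ be largest such that it uses the rise into $(s,x,1)$. Let $y$ be smallest such that it uses the link out of $(s,t,y)$.

In block $s$, let $\alpha$ be the segment starting at $(x,1)$, and $\beta$ the segment ending at $(t,y)$. Then $\alpha$ ends in the top row or at some $(t,y')$ with $y'\ge y$. Likewise, $\beta$ starts in the first column or at some $(x',1)$ with $x'\le x$. By (∗) they meet, so $\alpha=\beta$.

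In block $s-1$, put $\bar x=t+1-x$ and $\bar y=K+1-y$. Let $\alpha'$ be the segment ending at $(\bar x,K)$, and $\beta'$ the segment starting at $(1,\bar y)$. Then $\alpha'$ starts in the bottom row or at some $(1,y')$ with $y'\le\bar y$. Also, $\beta'$ ends in the last column or at some $(x',K)$ with $x'\ge\bar x$. Again $\alpha'=\beta'$.

The rise, $\alpha$, the link, and $\alpha'$ now form a cycle inside a path, a contradiction. ■

**Proof of Theorem 5** There are $t^3(t+1)$ grid vertices and $t^3$ links, which gives the vertex counts. The columns, rises, and returns form one path through all grid vertices. The rows and links form $K$ disjoint paths. Hence
$$W_1\ge t^4,\qquad W_K\ge t^5. \tag{1}$$
Let $H$ be an acyclic subgraph.

*Case 1: every directed path in $H$ uses at most one return.* A path without grid vertices costs at most $t^2$. Take any other path and trim it to its first and last grid vertices. This removes portions of at most two links. Suppose the trimmed path uses $u_s$ rises and $d_s$ links at interface $s$, and $z\le1$ returns. Counting its passages between the blocks below $s$ and the remaining blocks gives
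$$|u_s-d_s-z|\le1.$$

Lemma 4 applies at all but four interfaces, and there it gives $u_s+d_s\le2$. At the others, $u_s\le t$ and $d_s\le t+1$. Thus $\sum_s(u_s+d_s)\le10t-4$.

The original path therefore has at most $10t$ segments, each with at most $t+K\le2t^2$ vertices. It meets the interiors of at most $10t$ links. So $\mathrm{opt}_1(H)\le30t^3$.

*Case 2: some directed path in $H$ uses two returns.* Between consecutive returns it contains a path $Z$ from block 0 to block $t$. For $1\le s<t$, let $Z_s$ be the segment of $Z$ just before its first visit to block $s+1$. This segment is entered and left by rises, so it crosses block $s$ from bottom to top. The segments $Z_s$ occur on $Z$ in increasing order.

Suppose a directed path in $H$ without rises or returns contains three whole links. Then, for some $2\le s<t$, it crosses block $s$ and afterwards block $s-1$, each from the first column to the last. It meets $Z_s$ and later $Z_{s-1}$. Together with $Z$, this gives a directed cycle in $H$. Hence a path without rises or returns meets the interiors of at most four links.

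The vertices of a branching in $H$ with at most $K$ leaves are covered by at most $K$ disjoint paths. Deleting the $t^2$ rises and $t-1$ returns leaves at most $3t^2$ paths. Consequently,
$$\mathrm{opt}_K(H)\le t^3(t+1)+3t^2\cdot4t^2\le14t^4.$$

In both cases, (1) gives loss at least $t/30$. Moving the costs to entering arcs preserves (1) and does not increase the cost of any branching. ■

**Lemma A.1** *In a digraph on $n$ vertices, let $A$ consist of at most $a$ disjoint directed paths. Let $B$ be a branching of positive cost with at most $d$ leaves, each of whose arcs costs at most $f(B)/8$. For every integer $q\ge1$, there is a branching $F$ with*
$$\mathrm{opt}_a(F)\ge \frac{f(A)}{4q},\qquad \mathrm{opt}_{d+\lceil n/q\rceil+1}(F)\ge \frac{f(B)}2.$$

**Proof** List the vertices of $A$ path by path as $v_1,v_2,\dots$. Let $c(v)$ be the cost of the arc of $B$ entering $v$, or zero if there is none. Give $v_i$ the label
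$$\left(\left\lfloor \frac{i-1}{\lceil n/q\rceil}\right\rfloor,\ \min\left(3,\left\lfloor \frac{4\sum_{j<i}c(v_j)}{f(B)}\right\rfloor\right)\right).$$
Both coordinates are nondecreasing, so equal labels form at most $q+3\le4q$ intervals. Charge each vertex its own cost and that of its entering arc in $A$. Some interval has charge at least $f(A)/(4q)$. Let $S$ be this interval together with the preceding vertex, if any. Then
$$|S|\le\lceil n/q\rceil+1,\qquad c(S)\le f(B)/4+2f(B)/8=f(B)/2.$$

Delete from $B$ the arcs entering $S$. This creates at most $|S|$ new leaves and retains half of the cost. Add $A[S]$ to obtain $F$. No remaining arc of $B$ enters $S$, so $F$ is a branching with the required properties. ■

**Lemma A.2** *Every digraph has a spanning branching $M$ with the following property. For any $j$ arcs with distinct heads, at most $j$ arcs of $M$ have at least half their total cost.*

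**Proof** Choose a most expensive entering arc at each vertex that has one. The resulting directed cycles are disjoint. Delete a cheapest arc from each to obtain $M$. Replace each given arc by the chosen arc with the same head, or by the next arc on its cycle if that arc was deleted. No cost decreases, and each arc of $M$ is used at most twice. ■

**Proof of Theorem 6** Let $r=\max(16,\lceil n^{1/4}\rceil)$, and let $B_k$ be a branching attaining $W_k$. Let $a$ be the largest integer with $W_a\ge aW_1/r$, so $a\ge r$. Every arc costs at most $W_1$. We use Lemma 2 throughout. It suffices to consider $k\le n$, and any branching can be made spanning by adding isolated vertices.

*Case 1: $W_{r^3}\le rW_a$.* If $W_n\le rW_a$, then $B_a$ has loss at most $r$. Indeed, for $k\le a$ it retains cost at least $kW_a/a\ge kW_1/r\ge W_k/r$, and for $k>a$ it retains $W_a\ge W_k/r$.

Otherwise, Lemma A.2 gives $f(M)\ge W_n/2>8W_1$. Split $B_a$ into a family $A$ of paths and fewer than $a$ further arcs. If these arcs cost at least $W_a/2$, take $F=M$. If not, apply Lemma A.1 to $A$ and $M$ with $q=1$. Either way,
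$$\mathrm{opt}_a(F)\ge W_a/8,\qquad \mathrm{opt}_n(F)\ge W_n/4.$$
As above, the first inequality gives ratio at most $8r$ for $k\le r^3$. For $r^3<k\le n$, the second gives $\mathrm{opt}_k(F)\ge kW_n/(4n)\ge W_k/(4r)$.

*Case 2: $W_{r^3}>rW_a$.* Then $a<r^2$. Put $d=r^2a\ge r^3$ and $q=\lceil r^2/a\rceil\le2r^2/a$. We have $W_d>rW_a\ge16W_1$ and $n/q\le d$. Maximality of $a$ gives $W_a\le W_{a+1}<2aW_1/r$. Lemma A.1, applied to $B_1$ and $B_d$, yields
$$\mathrm{opt}_1(F)\ge\frac{aW_1}{8r^2}\ge\frac{W_a}{16r},\qquad \mathrm{opt}_{3d}(F)\ge \frac{W_d}2.$$
The first inequality handles $k\le a$. For $a<k\le d$, we have $W_k<kW_1/r\le kW_a/a$, and hence
$$\mathrm{opt}_k(F)\ge\frac{kW_d}{6d}\ge\frac{kW_a}{6ra}\ge\frac{W_k}{6r}.$$
For $d<k\le n$, we have $W_k\le(n/d)W_d\le rW_d\le6r\,\mathrm{opt}_k(F)$. ■

**Proof of Theorem 7** Use unit vertex costs and put $r=\lceil n^{1/5}\rceil$. For $1\le i\le5$, let $\ell_i=W_1/r^i$, and let $a_i$ be the largest integer with $W_{a_i}\ge a_i\ell_i$. Let $A_i$ be a family of at most $a_i$ disjoint paths covering $U_i=W_{a_i}$ vertices.

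Since $\ell_5\le1$, we have $a_5\ge n$. For $k\le n$, the least $i$ with $k\le a_i$ satisfies
$$W_k\le\min(rk\ell_i,\,U_i).$$
Say that a family of disjoint paths *serves level $i$* if some subfamily covers at least $U_i/r$ vertices, with at least $\ell_i/5$ vertices per path on average. A partition serving all five levels proves the theorem. Every partition serves the levels with $\ell_i\le1$, so assume $W_1>r$.

Given a family $X$ covering $x$ vertices, we *extend it by $A_i$* by adding the components of $A_i-V(X)$. The result covers at least $U_i$ vertices with at most $a_i+2x$ paths. Levels already served remain served.

If $U_2\le rU_1$, take $X=A_1$. Otherwise $W_1\le U_1<r^4$, so $\ell_2<r^2$. In this case, take the $\lceil a_1/r\rceil\le2a_1/r$ longest paths of $A_1$ and trim them to $\lceil U_1/r\rceil\le2U_1/r$ vertices. They serve level 1. Extend them by $A_2$ to obtain $X$, which has at most
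$$a_2+4U_1/r\le U_2/\ell_2+4U_2/r^2\le5U_2/\ell_2$$
paths.

In both cases, $X$ covers $x\ge W_1$ vertices, and it serves levels 1 and 2 and every later level with $U_i\le rx$. If $W_1\ge r^4$, these are all the levels. Otherwise $\ell_4<1$ and $\ell_3<r$, so only level 3 remains. If $U_3>rx$, extend $X$ by $A_3$. The result has at most $U_3/\ell_3+2U_3/r\le3U_3/\ell_3$ paths, so it serves level 3. Finally, add the uncovered vertices as one-vertex paths. ■

**Lemma A.3** *Let $Y$ be a $u$–$v$ path in a multigraph that has three internally disjoint $u$–$v$ paths. For any nonnegative weights on the edges and inner vertices of $Y$, some cycle through $u$ and $v$ has at least one eighth of the total weight.*

**Proof** Choose the three paths $R_1,R_2,R_3$ with as few edges outside $Y$ as possible. A *rung* is a nontrivial subpath of $Y$ whose ends lie in $R_1\cup R_2\cup R_3$ and which has no other vertex and no edge there.

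No rung has both ends on the same $R_i$, since we could reroute $R_i$ along it. No two rungs between $R_i$ and $R_j$ have their ends in strictly opposite orders, since we could use them to exchange the tails of these paths. In each case, the discarded subpaths form a cycle with the rungs used. They therefore contain an edge outside $Y$, contradicting minimality.

The rungs between two given paths can thus be listed in an order that is weakly increasing along both. Each vertex is an end of at most two rungs, so alternate rungs in the list are disjoint. A $u$–$v$ path can zigzag through either alternate class, and the third path closes it into a cycle.

Hence six cycles through $u$ and $v$ cover all rungs. The two cycles $R_1\cup R_2$ and $R_1\cup R_3$ cover the rest of $Y$. One of these eight cycles has the required weight. ■

We also use the following theorem of Lovász (1976) and Cherkassky (1977).

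**Theorem A.4** *Let $T$ be a set of at least two terminals in a multigraph in which every other vertex has even degree. There is a family of edge-disjoint paths, each joining distinct terminals and having no inner terminal, with the following property. The number of paths ending at each $\tau\in T$ equals the minimum size of an edge cut separating $\tau$ from $T\setminus\{\tau\}$.*

**Proof of Lemma 9** Discard the paths of $Q$ that contain no part. Note that $H$ has maximum degree at most four. For $\lambda>0$, define
$$\Phi(\lambda)=\max_{\mathcal C}\,\bigl(w(\mathcal C)-\lambda|\mathcal C|\bigr),$$
where $\mathcal C$ ranges over all families of disjoint cycles, including the empty one. Put $g=96b$ and $\lambda_0=3b\omega=g\omega/32$.

*Step 1: $\Phi(\lambda_0)\ge p\omega/192$.*

A *bridge* is a nontrivial subpath of a strand whose ends lie in $Q$ and which has no other vertex and no edge in $Q$. Number the bridges consecutively along each strand. Bridges of equal parity are disjoint.

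Reserve three strands. We use the others, one at a time, to extend $Q$ to a tree. Suppose the current forest has $c\ge2$ components. A new strand meets them all, so each component is joined to another by a bridge of that strand. One parity class does this for at least $c/2$ components. Adding a maximal set of these bridges that creates no cycle leaves at most $3c/4$ components.

After at most $3L$ strands, we have a tree $\Theta\supseteq Q$ of maximum degree at most three, containing fewer than $k$ bridges. The reserved strands avoid these bridges.

Removing the ends of these bridges from $Q$ leaves at most $3k$ paths, which contain at least $p-2k$ parts. Since $p\ge22gk$, we can choose in them
$$q\ge\frac{p-2k}{3g}-3k\ge\frac p{6g}$$
disjoint subpaths $Y$, each containing $3g$ parts. Divide each $Y$ into consecutive subpaths $Y^-,Y^0,Y^+$ with $g$ parts each. Call $Y$ *spanned* if, for some bridge of a reserved strand, the path in $\Theta$ between its ends contains all of $Y^-$ or all of $Y^+$.

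Suppose first that at least $q/2$ of the paths $Y$ are spanned. One parity class spans at least $q/4$ of them. For each of these, add one such bridge to $\Theta$. The maximum degree remains at most three. Choose a uniformly random subset of the added bridges, and take the symmetric difference of their fundamental cycles. The result is a union of at most $q$ disjoint cycles. Each vertex or edge on a fundamental cycle belongs to it with probability at least $1/2$. Some outcome therefore has weight at least $qg\omega/8$.

Suppose instead that at least $q/2$ of the paths $Y$ are not spanned, and fix one. The forest $\Theta-V(Y^0)$ has two components, $\Theta^-\supseteq Y^-$ and $\Theta^+\supseteq Y^+$. A reserved bridge with exactly one end in $\Theta^-$ has that end in $Y^-$, since otherwise it would span $Y$. The same holds for $\Theta^+$.

Each reserved strand contains a path from $\Theta^-$ to $\Theta^+$ with no inner vertex in either. By the preceding observation, this path lies in the graph $H_Y$ formed by $Y$ and the reserved bridges with both ends in $Y$. Contract $Y^-$ and $Y^+$, apply Lemma A.3, and undo the contractions. This gives a cycle in $H_Y$ of weight at least $g\omega/8$. The graphs $H_Y$ are pairwise disjoint.

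In either case, we have at most $q$ disjoint cycles of total weight at least $qg\omega/16$. Thus $\Phi(\lambda_0)\ge qg\omega/32\ge p\omega/192$.

*Step 2: if $\lambda\ge\lambda_0$ and $\mathcal C$ attains $\Phi(\lambda)$ with $N\ge2$ cycles, then $w(\mathcal C)\ge8L\lambda N$.*

Suppose not. Every $C\in\mathcal C$ has weight at least $\lambda$, by optimality. Divide the vertices of $C$ into subpaths, called *cells*, so that the weight strictly between two vertices of a cell is less than $\lambda/(2L)$. Cutting according to cumulative weight achieves this with at most
$$2Lw(C)/\lambda+1\le4Lw(C)/\lambda$$
cells. There are fewer than $32L^2N$ cells in total. At least $N/2$ cycles have at most $64L^2$ cells, and we call these *small*.

Every cycle in $\mathcal C$ meets at least $b$ parts, because $\lambda\ge3b\omega$. Deleting fewer than $b$ edges leaves an intact strand and, for each cycle, an intact part meeting it. So fewer than $b$ edges cannot separate two of the cycles.

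Contract the cycles to terminals, double every edge, and apply Theorem A.4. In $H$, this gives paths between distinct cycles, with interiors avoiding all cycles, such that at least $2b$ paths end on each cycle. By the degree bound, each vertex of $H$ lies on at most four of these paths.

Colour the cycles red or blue, independently and uniformly. With probability at least $1/4$, a given cycle is red and at least half of its paths lead to blue cycles. Fix a colouring in which this holds for at least $N/8$ small cycles. On each of these, choose one cell where at least $b/(64L^2)$ of those paths end.

We now have at least $Nb/(512L^2)$ paths from chosen cells to blue cycles, with at most four through any vertex. Menger's theorem, applied in their union, gives at least
$$\frac{Nb}{2048L^2}=64L^2N$$
disjoint paths from chosen cells to blue cycles, again with interiors avoiding all cycles.

Regard these paths as the edges of a bipartite multigraph on the cells. It has more than twice as many edges as vertices, so it has a subgraph of minimum degree at least three. As it has at most $n$ vertices, breadth-first search gives a cycle of length $2\ell\le2L$, possibly a pair of parallel edges.

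Add the corresponding $2\ell$ paths to $\mathcal C$. In each of the $2\ell$ cells involved, delete the stretch strictly between the two path ends. The result is a family of disjoint cycles, and the deleted weight is less than $\lambda$.

The $\ell$ red cells lie on distinct red cycles, and each of these cycles leaves one path behind. Every new cycle contains one of those $\ell$ paths. Thus at most $\ell$ new cycles replace $\ell$ red cycles and at least one blue cycle. This increases $w(\mathcal C)-\lambda|\mathcal C|$, a contradiction.

*Step 3: doubling $\lambda$.*

Whenever an optimal family $\mathcal C$ for $\lambda\ge\lambda_0$ has at least two cycles, Step 2 gives
$$\Phi(2\lambda)\ge w(\mathcal C)-2\lambda|\mathcal C|\ge\Bigl(1-\frac1{4L}\Bigr)\Phi(\lambda).$$
But $2^L\lambda_0$ exceeds the total weight, so $\Phi(2^L\lambda_0)=0$. There is therefore a first $j<L$ for which an optimal family for $2^j\lambda_0$ has at most one cycle. For this $j$,
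$$\Phi(2^j\lambda_0)\ge\tfrac34\Phi(\lambda_0)\ge p\omega/256.$$
The family thus consists of one cycle of at least this weight. ■

**Proof of Theorem 10** Let $M$ be a spanning forest of maximum cost. Its loss is at most $2n$, so we may assume that $n$ is large. In particular, assume $L\ge2112$ and $be^{-L}\le1/2$. Put
$$\theta=\frac1{100L^2},\qquad h=\frac{bL}{\theta},\qquad m=20h,\qquad \Lambda=\frac{2^{15}h}{\theta}.$$
Then $\Lambda m=O(L^{16})$.

Let $Q_k$ be a family of at most $k$ disjoint paths of maximum cost, and let $A_k$ be this cost. Let $Z_k$ be the maximum cost of at most $k$ *elements* (vertices or edges) whose edges form a forest. By the matroid greedy property, $Z_k$ is attained by a set $E_k$ of elements of $M$. Both $A_k/k$ and $Z_k/k$ are nonincreasing. Rooting an optimal backbone and applying Lemma 2 gives
$$W_k\le A_k+Z_k. \tag{2}$$

*Parts and pieces.* A *scale* is a number $k\in\{1,2,4,\dots,2^L\}$. Put $\omega_k=A_k/(mk)$. Let $w_k$ equal $f$ on the elements of $Q_k$ of cost at most $\omega_k$, and zero elsewhere. Call $k$ *diffuse* if $w_k(Q_k)\ge A_k/2$. If $k$ is not diffuse, then fewer than $mk$ elements carry half of $A_k$, so
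$$Z_k\ge A_k/(2m). \tag{3}$$

For diffuse $k$, scan each path of $Q_k$ vertex by vertex. Close a *part* as soon as its $w_k$-weight reaches $\omega_k$, and start the next part at the next vertex. Each part has weight in $[\omega_k,3\omega_k]$. The edge following a part weighs at most $\omega_k$, as does the remainder of each path. So the number $p$ of parts satisfies $4p+k\ge mk/2$, which gives $p\ge2hk$.

Keep the first $2hk$ parts, and group them into $h$ *pieces* of $2k$ consecutive parts. A piece includes the edges of $Q_k$ between its consecutive parts. The pieces are disjoint, and together they consist of at most $k+h$ paths.

*Selected scales.* Select the smallest diffuse scale, if there is one. Then repeatedly select the smallest diffuse scale whose value $A_k$ is at least $\Lambda$ times the last selected value. For every diffuse $k$, there is a selected $j\le k$ with $A_k\le\Lambda A_j$.

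We claim that, for selected scales $j<k$, less than a fraction $\theta$ of the parts of scale $k$ meet $bL$ or more pieces of scale $j$.

Otherwise, at least $2\theta hk=2bLk$ parts do so. Colour the pieces of scale $j$ independently and uniformly with $b$ colours. Each such part misses some colour with probability at most $be^{-L}\le1/2$. Fix a colouring in which at least $bLk$ parts meet every colour. Join the paths of each colour into one strand, using at most $j+h$ auxiliary edges in total.

Apply Lemma 9 to $Q_k$ and these strands, with $w_k$ restricted to the parts that meet every colour. It gives a cycle of weight at least
$$bLk\,\omega_k/256=\theta A_k/5120.$$
Delete the edges of this cycle that are not in $G$, or a lightest edge if there are none. At most $j+h\le2hj$ disjoint paths of $G$ remain, and they have at least half of this weight. Hence $A_j\ge\theta A_k/(20480h)>A_k/\Lambda$. This contradicts the selection and proves the claim.

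*The forest.* For each selected scale, choose one piece independently and uniformly. A part in a chosen piece *survives* if it avoids the chosen pieces of all smaller selected scales. The surviving parts are disjoint paths.

Orient each component of $M$ away from a root. Delete every edge whose head lies in a surviving part, and add the surviving parts. As in Lemma A.1, the result can be oriented as a branching, so it is a forest $F$.

Fix a selected scale $k$. By the claim, the expected fraction of parts in its chosen piece that do not survive is at most
$$L(\theta+bL/h)=1/(50L).$$
By Markov's inequality, at least $k$ of its $2k$ parts survive, except with probability at most $1/(25L)$.

Each edge of $M$ is deleted with probability at most $(L+1)/h$. For any scale $k$, the forest $F$ therefore retains half of the cost of $E_k$, except with probability at most $2(L+1)/h$.

Summed over all scales, these failure probabilities are less than one. Fix an outcome without failures. Then $\mathrm{opt}_{2k}(F)\ge Z_k/2$ for every scale, and $\mathrm{opt}_{2k}(F)\ge k\omega_k=A_k/m$ for every selected scale. Using the selection rule for diffuse scales and (3) for the others, we obtain
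$$\mathrm{opt}_{2k}(F)\ge\frac{\max(A_k,Z_k)}{\Lambda m}\quad\text{for every scale }k.$$

For $2\le\kappa\le n$, choose a scale $k$ with $2k\le\kappa<4k$. By (2),
$$W_\kappa\le4(A_k+Z_k)\le8\Lambda m\,\mathrm{opt}_\kappa(F).$$
Extending $F$ to a spanning tree of each component of $G$ does not increase its loss. ■

**Proof of Proposition 11** Take a path $P$ on $N=2m^2$ vertices with edges of cost 1. Divide it into $m$ consecutive *ladders* $v_1,\dots,v_{2m}$. In each ladder, add the *rungs* $v_iv_{2m+1-i}$, for $1\le i<m$, of cost $\sqrt m$. Join a new hub to all $N$ vertices by *spokes* of cost $m$. This graph is planar, since it is outerplanar without the hub. The path $P$, one zigzag per ladder, and the star show that
$$W_2\ge N-1,\qquad W_{2m}\ge m(m-1)\sqrt m,\qquad W_n\ge Nm.$$

Let $F$ be a spanning forest with $z$ spokes. Let $R$ be a most expensive path in $F$, and suppose it has $x$ edges of $P$. Let $B$ attain $\mathrm{opt}_{2m}(F)$, and suppose it has $y$ rungs.

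At most four ladders contain an end of $R$ or a neighbour of the hub on $R$. In any other ladder that it meets, $R$ has the form
$$v_1,\dots,v_i,v_{2m+1-i},\dots,v_{2m},$$
and $F$ contains no rung of that ladder with index below $i$. Thus $R$ has $O(m)$ rungs, and all but $O(m)$ rungs of $B$ are disjoint from $R$.

The backbone $B$ has at most $2m$ leaves, and hence at most $2m$ spokes. So all but $O(m)$ ends of these rungs are incident in $B$ with an edge of $P$. This gives at least $y-O(m)$ edges of $P$ that lie in $F$ but not in $R$. Since $F$ has at most $N$ edges,
$$x+2y+z\le N+O(m).$$

For $k=2$, $2m$, and $n$, the ratios $\mathrm{opt}_k(F)/W_k$ are at most $x/N+o(1)$, $2y/N+o(1)$, and $z/N+o(1)$, respectively. One of them is at most $1/3+o(1)$. ■
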